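# On the Generalization of Neural Collapse to New Classes: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the result of Galanti, György and Hutter that neural collapse on the training classes of a classifier carries over to new classes. Its proof rests on a Gaussian comparison theorem for nonlinear statistics. In this paper we give a short, self-contained proof, in which two samples of classes are written in two rows and entries are exchanged within columns. The resulting bound is smaller than the original: it loses no factor $\sqrt{\log l}$ in the number $l$ of training classes, and it does not require bounded features. The argument covers both independent classes and classes conditioned to be distinct. We also show that, for distinct and non-uniformly weighted classes, the original statement needs a correction in the distribution of the new classes.

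## 1 Introduction

A network trained to separate many classes often yields features from which further classes can be learned with a handful of examples. Galanti et al. (2022a) explained this through neural collapse (Papyan et al., 2020), the tendency of the features of each training class to cluster tightly. Their main result, their Proposition 2, says that clustering on randomly selected source classes implies clustering on new classes, uniformly over a family of feature maps. Two companion results connect it to the training samples and to the few-shot error.

The proof of the main result has three layers. It invokes a theorem of Maurer and Pontil (2019), which is proved by a decomposition over subsets of the sample, an inductive passage to Gaussian variables, Slepian's lemma and the bounded difference inequality. It then compares Gaussian with Rademacher complexities. Finally, it estimates three seminorms of the statistic, one of them of second order, by a case analysis.

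**Contributions.** We give a direct proof, contained in Appendix B. It needs one Lipschitz estimate for the function $s/d^2$, and it quotes nothing beyond the inequalities of Jensen, Hölder and Markov. Gaussian variables and second-order differences do not appear. Both error terms are at most the original ones, for all values of the parameters.

The proof also settles two points about sampling. First, Galanti et al. condition the source classes to be distinct, while the theorem they invoke assumes independence. Our argument handles both models. Second, their proof identifies the law of a pair of new classes with the law of a pair of source classes. With this identification we prove their inequality for every class distribution. Their text, however, draws the new pair slightly differently. With that definition the inequality is false in general. We prove it for independent classes, for distinct classes with uniform or sufficiently small weights, and in all other cases with an explicit extra term.

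Sections 2 and 3 give the definitions. Section 4 states the results, including the two companion bounds, which also have short proofs. Section 5 concludes, and the proofs follow in the appendix.

### 1.1 Other Related Work

Galanti et al. (2022b; 2023) later relaxed the assumptions of their analysis. The 2023 paper takes the classes to be independent and bounds a different quantity, the few-shot error, through a margin loss. We know of no later proof of the inequality studied here.

Our tools are classical. Averaging over disjoint pairs is due to Hoeffding (1963), and Clémençon et al. (2008) combined it with symmetrization. Lemma 2 is the vector-contraction inequality of Maurer (2016), with $\sqrt3$ in place of $\sqrt2$. We include its short proof, which is Maurer's and extends an argument of Meir and Zhang (2003). The tail estimate is the method of bounded differences (McDiarmid, 1989), which we need only for random signs.

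Conditioning independent draws to be distinct is known as rejective sampling (Hájek, 1964). Pemantle and Peres (2014) obtained concentration for it from negative dependence. We use a more elementary fact: the joint probability of two independent rejective samples depends only on their union and intersection. Ruetz and Schnass (2020, proof of Lemma 7) used this fact for a different purpose. Here it supplies both the symmetrization and the concentration step.

## 2 Problem Setup

A class is a distribution over an instance space $\mathcal X$. Let $\mathcal C$ be a set of classes, and let $\mathcal D$ be a distribution over $\mathcal C$ that is not a point mass. The source classes $\tilde{\mathcal P}=(\tilde P_1,\dots,\tilde P_l)$, with $l\ge2$, are selected in one of two ways.

- In the *distinct model* of Galanti et al. (2022a), $\tilde{\mathcal P}$ has law $\mathcal D^l$ conditioned on all entries being different.
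- In the *independent model*, $\tilde{\mathcal P}$ has law $\mathcal D^l$.

Using data from the source classes, a learner picks a feature map $f:\mathcal X\to\mathbb R^p$ from a finite set $\mathcal F^*$.

**Notation.** Norms are Euclidean. For a class $Q$, we write
$$\mu_f(Q)=\mathbb E_{x\sim Q}[f(x)],\qquad \mathrm{Var}_f(Q)=\mathbb E_{x\sim Q}\|f(x)-\mu_f(Q)\|^2,\qquad H_f(Q)=(\mu_f(Q),\mathrm{Var}_f(Q)).$$
A finite sample is identified with its empirical distribution, and $\mathrm{Avg}$ denotes an average. The letters $\sigma$ and $\epsilon$ denote vectors of independent uniform signs, independent of everything else. The Rademacher complexity of $A\subset\mathbb R^n$ is $R(A)=\mathbb E_\epsilon\sup_{a\in A}\langle\epsilon,a\rangle\ge0$, and we abbreviate
$$\mathcal R=\mathbb E_{\tilde{\mathcal P}}\,R\big(\{(H_f(\tilde P_i))_{i=1}^l:f\in\mathcal F^*\}\big).$$

## 3 Neural Collapse

Galanti et al. (2022a) measure the clustering of two classes by their *class-distance normalized variance* (CDNV),
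$$V_f(Q,Q')=\frac{\mathrm{Var}_f(Q)+\mathrm{Var}_f(Q')}{2\|\mu_f(Q)-\mu_f(Q')\|^2}.$$
For a list of classes $x=(x_1,\dots,x_l)$, let $U_f(x)=\mathrm{Avg}_{i\ne j}V_f(x_i,x_j)$. Neural collapse on the source classes means that $U_f(\tilde{\mathcal P})$ is small.

The main bound depends on
$$\Delta=\inf_{f\in\mathcal F^*}\inf_{Q\ne Q'\in\mathcal C}\|\mu_f(Q)-\mu_f(Q')\|,\qquad v=\sup_{f\in\mathcal F^*,\,Q\in\mathcal C}\mathrm{Var}_f(Q),\qquad K=\frac v{\Delta^2}.$$
As in the original result, we assume $\Delta>0$. This makes $\mathcal C$ countable, and we write $w(Q)=\mathcal D(\{Q\})$. We also assume $0<v<\infty$, since otherwise there is nothing to prove. Then $0\le V_f\le K$ on distinct classes.

In the independent model a class may repeat, and we set $V_f(Q,Q)=K$. Proposition 2 below holds equally with any other constant in $[0,K]$, such as $0$.

## 4 Neural Collapse Beyond the Training Data

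We pass from training samples to source classes in Section 4.1, to new classes in Section 4.2, and to the classification error in Section 4.3. The main result is in Section 4.2, and its proof does not use the other two.

### 4.1 Generalization to New Samples

Let $f$ be learned from samples $\tilde S_c$ of the classes $\tilde P_c$, and fix two classes $i,j$. Suppose that, for $c\in\{i,j\}$, each of the inequalities
$$\|\mu_f(\tilde P_c)-\mu_f(\tilde S_c)\|\le\eta_1^c,\qquad \big|\mathbb E_{\tilde P_c}\|f\|^2-\mathbb E_{\tilde S_c}\|f\|^2\big|\le\eta_2^c \tag{1}$$
holds with probability at least $1-\delta/4$. The following is Proposition 1 of Galanti et al. (2022a).

**Proposition 1.** *Suppose that $d=\|\mu_f(\tilde P_i)-\mu_f(\tilde P_j)\|$ and $\hat d=\|\mu_f(\tilde S_i)-\mu_f(\tilde S_j)\|$ are positive, and let $b_c=\eta_2^c+2\|\mu_f(\tilde P_c)\|\eta_1^c+(\eta_1^c)^2$. With probability at least $1-\delta$,*
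$$V_f(\tilde P_i,\tilde P_j)\le\Big(V_f(\tilde S_i,\tilde S_j)+\frac{b_i+b_j}{2\hat d^2}\Big)\Big(1+\frac{\eta_1^i+\eta_1^j}{d}\Big)^2.$$

### 4.2 Generalization to New Classes

Let $(P_1,\dots,P_l)$ be a fresh copy of $\tilde{\mathcal P}$. The expected CDNV of two new classes is
$$\theta_f=\mathbb E\,V_f(P_1,P_2)=\mathbb E\,U_f(P_1,\dots,P_l).$$

**Proposition 2 (main result).** *In either model, for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F^*$ satisfy*
$$\theta_f\le U_f(\tilde{\mathcal P})+\Big(5+\frac{20v}\Delta\Big)\frac{\mathcal R}{(l-1)\Delta^2}+\sqrt8\,K\sqrt{\frac{\log(1/\delta)}l}. \tag{2}$$

To compare, let $B=\sup_{f\in\mathcal F^*,\,x\in\mathcal X}\|f(x)\|$. The upper bound in Proposition 2 of Galanti et al. (2022a) is
$$U_f(\tilde{\mathcal P})+\Big(8+\frac{16v}\Delta\Big)\frac{\sqrt{2\pi\log l}\;\mathcal R}{(l-1)\Delta^2}+\Big(2+\frac{8B}\Delta\Big)K\sqrt{\frac{\log(1/\delta)}l}. \tag{3}$$
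Since $\sqrt{2\pi\log l}>2$, the complexity term in (3) is at least that in (2). Since $\Delta\le2B$, the last coefficient in (3) is at least $6$. Hence (3) exceeds the right side of (2) by at least $3K\sqrt{\log(1/\delta)/l}$.

The quantity that the original proof bounds is $\theta_f$. That proof then equates it with the quantity in the original statement,
$$\theta_f^\circ=\mathbb E_{(Q,Q')\sim\mathcal D^2}[V_f(Q,Q')\mid Q\ne Q'].$$
These can differ, because conditioning $l$ draws to be distinct suppresses heavy classes more than conditioning two draws does. The next proposition describes what holds for $\theta^\circ_f$. Let $w_*=\max_Qw(Q)$.

**Proposition 3.**

*(a) In the independent model, $\theta_f^\circ\le\theta_f$.*

*(b) In the distinct model, $\theta_f^\circ=\theta_f$ if $\mathcal D$ is uniform, and $\theta_f^\circ\le\theta_f+2(l-2)w_*K$ for every $\mathcal D$.*

*(c) In the distinct model, for every $\delta\in(0,1)$ and all sufficiently large $l$, there is an instance in which $\theta_f^\circ$ exceeds (3) with probability one.*

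Thus the original inequality, with $\theta_f^\circ$ on the left and the original constants, holds for every $\mathcal D$ in the independent model. In the distinct model it holds when $\mathcal D$ is uniform. By the slack between (2) and (3), it also holds when $w_*\le l^{-3/2}\sqrt{\log(1/\delta)}$. Part (c) shows that some restriction is necessary.

### 4.3 From the CDNV to the Classification Error

Fix $f$ and $k$ equally likely target classes $P_1,\dots,P_k$ with different feature means. Given independent samples $S_c\sim P_c^n$, the nearest-mean classifier assigns $x$ to a class $c$ minimizing $\|f(x)-\mu_f(S_c)\|$. Let $q=p$ if the features of each class are spherically symmetric about their mean, and $q=1$ otherwise.

**Proposition 4.** *The expected error of the nearest-mean classifier is at most*
$$8(k-1)\Big(\frac1q+\frac1n\Big)\mathrm{Avg}_{i\ne j}V_f(P_i,P_j).$$

This is the first bound in Proposition 5 of Galanti et al. (2022a), with $8$ in place of $16$. We do not revisit their refinements for Gaussian features.

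## 5 Conclusions

The transfer of neural collapse to new classes follows from one symmetry: two samples of classes can be aligned so that exchanging aligned entries preserves their joint law. This reduces both the mean and the tail of the generalization gap to short computations with random signs. The proof improves the original bound and accounts for the dependence among distinct classes. Like the original bound, ours is informative only when $\Delta$ is not too small.

## A Proof of Proposition 1

With probability at least $1-\delta$, all four inequalities in (1) hold. Since $\mathrm{Var}_f=\mathbb E\|f\|^2-\|\mu_f\|^2$, they give $\mathrm{Var}_f(\tilde P_c)\le\mathrm{Var}_f(\tilde S_c)+b_c$. Sum over $c\in\{i,j\}$, divide by $2d^2$, and use $\hat d\le d+\eta_1^i+\eta_1^j$. ∎

## B Proof of Proposition 2

**Lemma 1.** *There is a random $2\times l$ array of classes, with rows $X$ and $Y$, such that:*

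*(i) each row has the law of $\tilde{\mathcal P}$, and the rows are independent when viewed as unordered collections;*

*(ii) the law of the array is unchanged by permuting the columns, or by exchanging the two entries of any column.*

*Proof.* In the independent model, take two independent copies of $\tilde{\mathcal P}$.

In the distinct model, draw two independent copies of the set of source classes. List them in the two rows so that each shared class fills a column, choosing uniformly among all such listings. If $r$ classes are shared, there are $l!\,(l-r)!$ listings. The possible arrays $(x,y)$ are therefore those in which no class occurs in two different columns, and their probabilities are proportional to
$$\frac1{(l-r)!}\prod_{i=1}^lw(x_i)w(y_i),\qquad r=|\{i:x_i=y_i\}|.$$
This description is invariant under both operations in (ii). In particular, each row is a uniformly random ordering of its set, which gives (i). ∎

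**Lemma 2** (after Maurer, 2016). *For $k=1,\dots,m$, let $\psi_k:\mathcal F^*\to\mathbb R$ and $\phi_k:\mathcal F^*\to\mathbb R^n$ satisfy $|\psi_k(f)-\psi_k(g)|\le L\|\phi_k(f)-\phi_k(g)\|$ for all $f,g$. Then*
$$\mathbb E\max_f\sum_k\sigma_k\psi_k(f)\le\sqrt3L\;\mathbb E\max_f\sum_k\langle\epsilon_k,\phi_k(f)\rangle.$$

*Proof.* For $T=\langle\epsilon_k,z\rangle$, expanding gives $\mathbb ET^2=\|z\|^2$ and $\mathbb ET^4\le3\|z\|^4$. Hölder's inequality $\mathbb ET^2\le(\mathbb E|T|)^{2/3}(\mathbb ET^4)^{1/3}$ then yields $\|z\|\le\sqrt3\,\mathbb E|T|$.

Put $Z_k(f)=\sqrt3L\langle\epsilon_k,\phi_k(f)\rangle$. Given any $W:\mathcal F^*\to\mathbb R$, let $f$ maximize $W+\psi_k$ and let $g$ maximize $W-\psi_k$. Then
$$\begin{aligned}
2\,\mathbb E\max(W+\sigma_k\psi_k)&=W(f)+W(g)+\psi_k(f)-\psi_k(g)\\
&\le W(f)+W(g)+\mathbb E|Z_k(f)-Z_k(g)|\\
&\le\mathbb E\big[\max(W+Z_k)+\max(W-Z_k)\big]=2\,\mathbb E\max(W+Z_k).
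\end{aligned}$$
Use this to replace $\sigma_k\psi_k$ by $Z_k$ for $k=1,\dots,m$ in turn, conditioning on the other summands and taking $W$ to be their sum. ∎

*Proof of Proposition 2.* Take $X,Y$ from Lemma 1, and let $\Phi(x)=\max_f(\theta_f-U_f(x))$. Neither $U_f$ nor $\Phi$ depends on the order of its arguments. We bound the mean of $\Phi(X)$ and then its upper tail.

**The mean.** Let $m=\lfloor l/2\rfloor$ and $\psi_k^x(f)=V_f(x_{2k-1},x_{2k})$. Averaging $\frac1m\sum_{k=1}^m\psi_k^x(f)$ over all reorderings of $x$ gives $U_f(x)$. Hence
$$\begin{aligned}
\mathbb E\,\Phi(X)&\le\mathbb E\max_f\big(U_f(Y)-U_f(X)\big)\\
&\le\frac1m\,\mathbb E\max_f\sum_k\big(\psi_k^Y(f)-\psi_k^X(f)\big)\\
&=\frac1m\,\mathbb E\max_f\sum_k\sigma_k\big(\psi_k^Y(f)-\psi_k^X(f)\big)\le\frac2m\,\mathbb E\max_f\sum_k\sigma_k\psi_k^X(f).
\end{aligned}$$
The first line is Jensen's inequality with (i). The second is Jensen's inequality with invariance under column permutations. The equality follows by exchanging the entries within columns $2k-1$ and $2k$ whenever $\sigma_k=-1$. The last step splits the maximum in two.

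For $Q\ne Q'$ we have $V_f(Q,Q')=s/d^2$, where $s\in[0,v]$ is the average of the two variances and $d\ge\Delta$ is the distance between the means. On $[0,v]\times[\Delta,\infty)$, the partial derivatives of $s/d^2$ are at most $1/\Delta^2$ and $2v/\Delta^3$ in absolute value. As functions of $(H_f(Q),H_f(Q'))$, the quantities $s$ and $d$ are Lipschitz with constants $1/\sqrt2$ and $\sqrt2$. For $Q=Q'$, the value $V_f(Q,Q')$ does not depend on $f$. So, given $X$, Lemma 2 applies to $\psi_k^X$ with
$$\phi_k(f)=(H_f(X_{2k-1}),H_f(X_{2k})),\qquad L=\frac{1+4v/\Delta}{\sqrt2\,\Delta^2}.$$
If $l$ is odd, including the unused coordinates $H_f(X_l)$ can only increase the Rademacher complexity, by Jensen's inequality. Since $m\ge(l-1)/2$ and $2\sqrt6<5$,
$$\mathbb E\,\Phi(X)\le\frac{2\sqrt3L}m\,\mathcal R\le\Big(5+\frac{20v}\Delta\Big)\frac{\mathcal R}{(l-1)\Delta^2}. \tag{4}$$

**The tail.** Each entry of $x$ takes part in a fraction $2/l$ of the pairs, so changing it changes $\Phi(x)$ by at most $c=2K/l$.

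Fix the array. For $\sigma\in\{\pm1\}^l$, let $G(\sigma)$ be the value of $\Phi(X)-\Phi(Y)$ after exchanging the entries in each column $i$ with $\sigma_i=-1$. Then $G(-\sigma)=-G(\sigma)$, so $G$ has mean zero. Also, flipping one sign changes $G$ by at most $2c$.

Write $G=G_0+\sigma_lG_1$, where $G_0$ and $G_1$ depend only on the first $l-1$ signs. Then $|G_1|\le c$, so $\mathbb E_\sigma e^{\lambda G}\le\cosh(\lambda c)\,\mathbb E_\sigma e^{\lambda G_0}$. The function $G_0$ again has mean zero and changes by at most $2c$ under a flip. By induction, $\mathbb E_\sigma e^{\lambda G}\le\cosh(\lambda c)^l\le e^{l\lambda^2c^2/2}$.

By (i), $\Phi(Y)$ is an independent copy of $\Phi(X)$. Jensen's inequality and (ii) now give
$$\mathbb E\,e^{\lambda(\Phi(X)-\mathbb E\Phi(X))}\le\mathbb E\,e^{\lambda(\Phi(X)-\Phi(Y))}=\mathbb E\,\mathbb E_\sigma e^{\lambda G}\le e^{l\lambda^2c^2/2}.$$
By Markov's inequality with $\lambda=t/(lc^2)$, the event $\Phi(X)>\mathbb E\Phi(X)+t$ has probability at most $e^{-t^2/(2lc^2)}$. This equals $\delta$ for $t=K\sqrt{8\log(1/\delta)/l}$. Together with (4), this proves (2). ∎

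## C Proof of Proposition 3

**(a)** Conditioning on whether $P_1=P_2$ shows that $\theta_f$ is a convex combination of $\theta_f^\circ$ and $K$, and $\theta_f^\circ\le K$.

**(b)** If $\mathcal D$ is uniform, both expectations are over a uniformly random pair of distinct classes.

In general, draw $(Q,Q')$ from $\mathcal D^2$ conditioned on $Q\ne Q'$. Independently, draw a list $T$ from $\mathcal D^{l-2}$ conditioned to have distinct entries. Given that neither $Q$ nor $Q'$ occurs in $T$, the list $(Q,Q',T)$ has the law of $\tilde{\mathcal P}$. Therefore
$$\theta_f^\circ\le\theta_f+K\Pr[Q\in T\text{ or }Q'\in T].$$
For every class $a$,
$$\Pr[Q=a]=\frac{w(a)(1-w(a))}{1-\sum_bw(b)^2}\le\frac{w_*(1-w_*)}{1-w_*}=w_*.$$
Here we used $\sum_b w(b)^2\le w_*$ in the denominator and $(w_*-w(a))(1-w_*-w(a))\ge0$ in the numerator. The same bound holds for $Q'$, and a union bound over the $l-2$ entries of $T$ finishes the proof.

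**(c)** Let $\mathcal X$ be the closed ball of radius $2$ about the origin of $\mathbb R^l$, with standard basis $e_1,\dots,e_l$. Let $\mathcal F^*$ contain only the identity map, so that $\mathcal R=0$. Take exactly $l$ classes:

- For $i=1,2$, the class $Q_i$ is uniform on $\{0,2e_i\}$ and has weight $1/3$.
- For $i\ge3$, the class $Q_i$ is the point mass at $e_i$ and has weight $1/(3(l-2))$.

Then $\Delta=\sqrt2$, $v=1$, $B=2$ and $K=1/2$. The source list always contains every class, so $U_f(\tilde{\mathcal P})=1/l$, and (3) equals
$$\frac1l+(1+4\sqrt2)\sqrt{\frac{\log(1/\delta)}l}.$$
This tends to zero as $l\to\infty$. On the other hand, $V_f(Q_1,Q_2)=1/2$, and $\{Q,Q'\}=\{Q_1,Q_2\}$ with probability at least $2/9$. Hence $\theta_f^\circ\ge1/9$ for every $l\ge3$. ∎

## D Proof of Proposition 4

The geometric step below adapts the treatment of spherical symmetry by Galanti et al. (2022a), and it covers both values of $q$ at once.

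Fix $i\ne j$, and translate the features so that $\mu_f(P_i)=0$. Write $\mu=\mu_f(P_j)$, $a=\mu_f(S_i)$, $b=\mu_f(S_j)$ and $v_c=\mathrm{Var}_f(P_c)$. Let $u=f(x)$ for a test point $x\sim P_i$. Choose a unit vector $e$, depending only on the samples, with $b-a=\|b-a\|e$.

If $x$ is assigned to class $j$, then $\|u-b\|\le\|u-a\|$, so
$$\|b\|^2-\|a\|^2\le2\langle u,b-a\rangle\le2|\langle u,e\rangle|\,(\|a\|+\|b\|).$$
It follows that $\|b\|\le\|a\|+2|\langle u,e\rangle|$, and hence
$$\|\mu\|^2\le\big(2|\langle u,e\rangle|+\|a\|+\|b-\mu\|\big)^2\le8\langle u,e\rangle^2+4\|a\|^2+4\|b-\mu\|^2.$$
Since $e$ is independent of $u$, we have $\mathbb E\langle u,e\rangle^2\le v_i/q$. Also $\mathbb E\|a\|^2=v_i/n$ and $\mathbb E\|b-\mu\|^2=v_j/n$. By Markov's inequality, $x$ is assigned to $j$ with probability at most
$$\frac{8v_i/q+4(v_i+v_j)/n}{\|\mu_f(P_i)-\mu_f(P_j)\|^2}.$$
The bounds for $(i,j)$ and $(j,i)$ add up to $16(1/q+1/n)V_f(P_i,P_j)$. Summing over the $k(k-1)/2$ unordered pairs and dividing by $k$ gives the claim. ∎
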